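\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CM}{\mathcal C}
\newcommand{\TM}{\mathcal T}
\newcommand{\HM}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Byzantine-Robust Learning without Smoothness:\\ Optimal Rates and the Optimal Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine-robust distributed learning (BRDL), a server trains a model with $m$ workers, a fraction $\delta<1/2$ of which may send arbitrary messages. For i.i.d.\ data, Yang, Shi and Li (2023) proved that normalized momentum converges on smooth non-convex losses, and chose the batch size by minimizing their upper bound. We remove the smoothness assumption, improve the rate, and determine the optimal batch size from matching bounds. Our method, Byzantine-robust SGD with audited momentum (ByzSGDam), averages the workers linearly during an epoch and then decides whether to keep or undo the epoch. For a $G$-Lipschitz non-convex loss with initial gap $F_0$ and gradient variance $\sigma^2$, and for every batch size $B\ge1$, it finds an $(r,\epsilon)$-Goldstein stationary point in
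\[
O\Big(\frac{F_0G^2}{r\epsilon^3}+\frac{F_0\sigma^2}{mB\,r\epsilon^3}+\frac{\delta\sigma^2}{B\epsilon^2}\Big)
\]
rounds, for $\delta$ bounded away from $1/2$. There is no logarithmic or dimension factor. The proof needs only a bound on the local variation of the gradient, and under this assumption all three terms are necessary. The optimal batch size is therefore of order $1+\sigma^2/(mG^2)+\delta\sigma^2r\epsilon/(F_0G^2)$, and its dependence on $\delta$ vanishes as $\epsilon\to0$. Smooth losses are a special case, in which the result removes $\delta$ from the leading term of the earlier rate.
\end{abstract}

\section{Introduction}

A server that trains a model on many devices cannot assume that all of them follow the protocol. Byzantine-robust distributed learning (BRDL) asks for guarantees when a fraction $\delta$ of the $m$ workers behave arbitrarily. The usual defense applies a robust aggregator to local momenta \citep{karimireddy21}. The aggregation error grows with the variance of the honest messages, so the batch size affects robustness. \citet{yang23} studied this effect under a fixed gradient budget. They proposed the normalized method ByzSGDnm, proved its convergence, and showed that the batch size minimizing their bound increases with $\delta$.

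The non-convex rates that we know of in BRDL have two limitations. The first is that $\delta$ multiplies the leading term. Under bounded variance each worker computes $O((\delta+1/m)\epsilon^{-4})$ gradients \citep{karimireddy21,yang23}. \citet{shi25} show that this is optimal in a class of methods whose server sees only the output of a robust aggregator. Under stronger assumptions, including almost surely bounded noise, \citet{allenzhu21} obtain $\tilde O((\delta^2+1/m)\epsilon^{-4})$ by tracking each worker's history, following \citet{alistarh18}. The second limitation is that the loss must be smooth, which excludes networks with ReLU activations. Recent analyses still assume smoothness \citep{ruan26} or $(L_0,L_1)$-smoothness \citep{bolatov26}.

Without attacks, non-smooth losses are well understood. The standard target is Goldstein stationarity \citep{zhang20}, which can be reached with $O(r^{-1}\epsilon^{-3})$ stochastic gradients \citep{cutkosky23}. This order is necessary even with exact gradients \citep{kornowski26}. With attacks there is an obstacle. An efficient method for non-smooth losses takes many steps along gradient estimates whose error is much larger than $\epsilon$, and it relies on these errors cancelling. A robust aggregator bounds the size of its error but leaves the direction to the adversary. The same is true of the cumulative error bounds of online robust mean estimation \citep{kane24}. Making every estimate $\epsilon$-accurate through large batches costs order $r^{-1}\epsilon^{-5}$ gradients.

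We overcome this obstacle by testing whole epochs instead of single rounds. Our contributions are the following.
\begin{itemize}
\item We propose ByzSGDam and prove its convergence for non-smooth non-convex losses, under bounded variance, for every $\delta<1/2$ and every batch size (Theorem~\ref{thm:main}). To our knowledge this is the first finite-time guarantee of Goldstein stationarity in BRDL. It keeps the full $m$-fold speedup, and the attack adds only a lower-order term.
\item We show that the rate is optimal at every batch size, up to a constant factor when $\delta$ is bounded away from $1/2$ (Theorem~\ref{thm:lower}). This determines the optimal batch size of the problem itself (Proposition~\ref{prop:batch}).
\item Under exactly the assumptions of \citet{yang23}, our theorem reduces the leading term of their gradient complexity by a factor of order $1+\delta m$ (Proposition~\ref{prop:rates}).
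\end{itemize}

\section{Preliminary}

We minimize a locally Lipschitz function $F:\R^d\to\R$, starting from $w_0$, with one server and $m$ workers. An honest worker can draw a sample $\xi$ from a common distribution and compute a stochastic gradient $g(w,\xi)$. All samples are independent. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

At most $\delta m$ workers are Byzantine, where $\delta<1/2$ and $\delta m$ is a positive integer. Their set is fixed before training and unknown to the server. They may collude, and they see everything that has happened so far, including the honest messages of the current round. They do not see future samples or future random choices of the server.

A \emph{method with batch size $B$} runs for $T$ rounds. In each round, every honest worker evaluates at most $B$ stochastic gradients, with fresh samples, at points chosen before that round. As in \citet{yang23}, the gradient budget is $\CM=TBm(1-\delta)$.

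By Rademacher's theorem $F$ is differentiable almost everywhere. Whenever we write $\nabla F(w)$, the point $w$ is a point of differentiability. Fix a radius $r>0$.

\begin{assumption}[Bounded variance]\label{as:var}
$\E g(w,\xi)=\nabla F(w)$ and $\E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded initial gap]\label{as:gap}
$F(w_0)-\inf F\le F_0$.
\end{assumption}

\begin{assumption}[Bounded local variation]\label{as:local}
For some $\omega>0$, we have $\|\nabla F(w)-\nabla F(w')\|\le\omega$ whenever $\|w-w'\|\le2r$.
\end{assumption}

Assumption~\ref{as:local} is taken from \citet{diakonikolas24}. It holds with $\omega=2Lr$ for an $L$-smooth loss, with $\omega=2G$ for a $G$-Lipschitz loss, and with $\omega=2Lr+2G$ for a sum of the two.

\begin{definition}[Goldstein stationarity; \citealp{zhang20}]
Let
\[
\|\nabla F(w)\|_r=\inf\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla F(y):\|y-w\|\le r\}\big\}.
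\]
A random output $\hat w$ is $(r,\epsilon)$-stationary if $\E\|\nabla F(\hat w)\|_r\le\epsilon$.
\end{definition}

If $F$ is $L$-smooth, then $\|\nabla F(w)\|\le\|\nabla F(w)\|_r+Lr$. We also use the standard fact that
\begin{equation}\label{eq:trivial}
\|\nabla F(w_0)\|_r\le F_0/r .
\end{equation}
To see it, let $g\ne0$ be the shortest vector in the closure of the convex hull above. Then $\ip{\nabla F}{g}\ge\|g\|^2$ almost everywhere on the ball, so $F(w_0-rg/\|g\|)\le F(w_0)-r\|g\|$. Hence only accuracies $\epsilon\le F_0/r$ are of interest.

\section{Methodology}

\subsection{Effect of Batch Size on Convergence}

We first recall the result that we improve. For an $L$-smooth loss and a $(\delta_{\max},c)$-robust aggregator, Theorem~2 and Proposition~2 of \citet{yang23} bound the average expected gradient norm of ByzSGDnm. For constant $c$ and fixed $B$, their bound is
\begin{equation}\label{eq:old}
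O\bigg(\Big(\frac{(1+\delta m)LF_0\sigma^2}{\CM}\Big)^{1/4}+\Big(\frac{LF_0}{T}\Big)^{1/2}\bigg)
\end{equation}
plus a noise term of order $T^{-1/2}$. The minimizer of such a bound depends on the method and on its analysis. To obtain a property of the problem, we need the least number of rounds over all methods with batch size $B$. We will show that it is of order
\begin{equation}\label{eq:T}
\TM(B)=\frac{F_0\omega^2}{r\epsilon^3}+\frac{F_0\sigma^2}{mB\,r\epsilon^3}+\frac{\delta\sigma^2}{B\epsilon^2}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c_0>0$ such that the following holds for $0<\epsilon\le c_0\min\{\omega,F_0/r\}$. Suppose that a possibly randomized method with batch size $B$ and $T$ rounds returns an $(r,\epsilon)$-stationary point in every dimension, on every instance satisfying Assumptions~\ref{as:var}--\ref{as:local}, and under every attack. Then $T\ge c_0\TM(B)$. If also $\epsilon\le\omega^2r/F_0$, the hard losses can be taken $O(\omega)$-Lipschitz.
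\end{theorem}

The first two terms of \eqref{eq:T} involve no attack, and we claim no novelty for them. Their single-machine counterparts are due to \citet{kornowski26} and \citet{cutkosky23}, respectively. Appendix~\ref{app:lower} proves all three terms in the form needed here. Our main result, Theorem~\ref{thm:main}, is the matching upper bound. Together they give the following.

\begin{proposition}[Optimal batch size]\label{prop:batch}
Let $\delta\le\delta_{\max}<1/2$ and $0<\epsilon\le c_0\min\{\omega,F_0/r\}$, and put
\begin{equation}\label{eq:Bstar}
B^*=1+\frac{\sigma^2}{m\omega^2}+\frac{\delta\sigma^2r\epsilon}{F_0\omega^2}.
\end{equation}
Up to factors depending only on $\delta_{\max}$, the least number of rounds and the least budget with which batch size $B$ guarantees $(r,\epsilon)$-stationarity are
\[
T(B)\asymp\frac{F_0\omega^2}{r\epsilon^3}\Big(1+\frac{B^*}{B}\Big),
\qquad
\CM(B)\asymp\frac{mF_0\omega^2}{r\epsilon^3}\,(B+B^*).
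\]
In particular, both are of minimal order exactly when $B\asymp B^*$.
\end{proposition}

Below $B^*$, a larger batch saves rounds without changing the order of the budget. Above $B^*$, it costs budget without changing the order of the number of rounds. The value $B^*$ does increase with $\delta$, as \citet{yang23} argued in the smooth case. However, the last term of \eqref{eq:Bstar} exceeds the middle one only if $\delta m>F_0/(r\epsilon)$. At any higher accuracy, the attack changes neither the order of the optimal batch size nor the order of the budget.

Proposition~\ref{prop:batch} also quantifies the obstacle described in the introduction. Even without attacks, an $\epsilon$-accurate average in every round needs $mB\gtrsim\sigma^2/\epsilon^2$. Any method with such a batch size has budget $\Omega(F_0\omega^2\sigma^2/(r\epsilon^5))$.

\subsection{ByzSGDam}

ByzSGDam runs $J$ epochs of $W$ rounds. The weights of the workers are fixed during an epoch, so honest noise cancels as it does without attacks. After the epoch, the server runs an audit. If the audit fails, the epoch is undone. The audit also updates the weights, in such a way that it cannot fail too often.

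\paragraph{Parameters.} Given $0<\epsilon\le F_0/r$ and $B\ge1$, set
\begin{gather}
\theta=\Big\lceil\frac{160}{1-2\delta}\Big\rceil^{-1},\quad
b=\max\Big\{1,\Big\lfloor\frac1{4\delta}\Big\rfloor\Big\},\quad
m'=\Big\lfloor\frac mb\Big\rfloor,\quad
M_0=\Big\lceil\frac{F_0}{\theta^2r\epsilon}\Big\rceil,\quad
M=\min\{m',M_0\},\notag\\
J=\frac{M_0}{\theta^5},\qquad
\lambda=\Big(\frac{\epsilon}{600}\Big)^2,\qquad
W=\Big\lceil\max\Big\{256,\ \Big(\frac{300\omega}{\epsilon}\Big)^2,\ \frac{3\sigma^2}{\theta^4\lambda MbB}\Big\}\Big\rceil,\label{eq:par}\\
\eta=\frac r{2W},\qquad h=\min\Big\{\frac r2,\frac{F_0}{\omega}\Big\},\qquad
\gamma=\frac1{4\theta JM},\qquad \Lambda=\theta^2M_0\epsilon.\notag
\end{gather}
The server forms $m'$ disjoint groups of $b$ workers, as in bucketing \citep{karimireddy22}. The message of a group is the mean of its members' messages. A group is \emph{clean} if all its members are honest. The server then draws a uniformly random committee of $M$ distinct groups, indexed by $[M]$.

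\paragraph{The audit.} The server keeps a probability vector $p\in\R^M$ and a positive semidefinite matrix $Q\in\R^{M\times M}$. Before an epoch it drops the very small weights:
\begin{equation}\label{eq:weights}
S=\{k:p_k\ge\theta/M\},\qquad \tilde p_k=\frac{p_k\mathbf 1[k\in S]}{\sum_{l\in S}p_l}.
\end{equation}
It also computes
\begin{equation}\label{eq:Y}
Y=\arg\max\big\{\theta\ip{Y'}{Q}+\log\det Y':\ Y'\succ0,\ Y'_{kk}=1\text{ for all }k\big\}
\end{equation}
and unit vectors $v_1,\dots,v_M\in\R^M$ with Gram matrix $(1-\theta)Y+\theta I$. Put $\bar v=\sum_k\tilde p_kv_k$.

Let $d_t$ be the step direction in round $t$ of the epoch, and $g_t^{(k)}$ the message of group $k$. After the epoch, the server forms the summaries and their residuals
\begin{equation}\label{eq:summary}
X_k=\frac1W\Big(\sum_{t=1}^Wg_t^{(k)},\ \sum_{t=1}^W\ip{g_t^{(k)}}{d_t},\ \big(g_1^{(k)},\dots,g_W^{(k)}\big)\Big),
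\qquad R_k=X_k-\sum_l\tilde p_lX_l .
\end{equation}
The three blocks of $X_k$ measure stationarity, the decrease of the loss, and the size of the gradients. Next it computes
\begin{gather}
\Gamma_{kl}=\tilde p_k\tilde p_l\ip{R_k}{R_l},\qquad Z=\sum_k\tilde p_kv_kR_k^\top,\qquad q=\|Z\|^2=(1-\theta)\ip Y\Gamma+\theta\tr\Gamma,\label{eq:stat}\\
z_k=\mathbf 1[k\in S]\,(v_k-\bar v)^\top ZR_k,\qquad c=1/\max\{\lambda,q\}.\label{eq:score}
\end{gather}
The epoch is \emph{accepted} if $q<\lambda$. In either case, with $\Pi$ the Euclidean projection onto the simplex, the state becomes
\begin{equation}\label{eq:update}
Q\leftarrow Q+c\,\Gamma,\qquad p\leftarrow\Pi(p-\gamma cz).
\end{equation}
Informally, $Y$ learns which groups deviate together, and $p$ learns to avoid them. Algorithms~\ref{alg:server} and~\ref{alg:worker} give the whole method.

\begin{algorithm}[t]
\caption{ByzSGDam (Server)}\label{alg:server}
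\begin{algorithmic}
\STATE Form the groups and the committee. Set $x_1=w_0$, $p=(1/M,\dots,1/M)$, $Q=0$.
\FOR{$j=1$ \textbf{to} $J$}
\STATE Compute $\tilde p$ and $v_1,\dots,v_M$ from \eqref{eq:weights} and \eqref{eq:Y}. Set $w_1=x_j$, $u_0=0$, $V_0=0$.
\FOR{$t=1$ \textbf{to} $W$}
\STATE Set $d_t=u_{t-1}/\sqrt{\|u_{t-1}\|^2+V_{t-1}}$, with $0/0=0$, and $w_{t+1}=w_t-\eta d_t$.
\STATE Draw $\alpha_t$ uniformly from $[0,1]$ and $\zeta_t$ uniformly from $\{\zeta:\|\zeta\|\le h\}$.
\STATE Broadcast $y_t=w_t-\alpha_t\eta d_t+\zeta_t$ and receive the group messages $g_t^{(k)}$.
\STATE Set $g_t=\sum_{k\in[M]}\tilde p_kg_t^{(k)}$, \ $u_t=u_{t-1}+g_t$, \ $V_t=V_{t-1}+\|g_t\|^2$.
\ENDFOR
\STATE Run the audit \eqref{eq:summary}--\eqref{eq:update}. Set $x_{j+1}=w_{W+1}$ if the epoch is accepted, and $x_{j+1}=x_j$ otherwise.
\ENDFOR
\STATE Draw an accepted epoch $\hat\jmath$ uniformly ($\hat\jmath=1$ if there is none). Query its $W$ points again.
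\STATE Let $\hat N$ be a median, over all $m'$ groups, of $\|\frac1W\sum_tg_t^{(k)}\|$ for the new messages.
\STATE Output $\hat w=x_{\hat\jmath}$ if $\hat N\le\Lambda$, and $\hat w=w_0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{ByzSGDam (Honest worker)}\label{alg:worker}
\begin{algorithmic}
\STATE On receiving a point $y$, draw fresh samples $\xi_1,\dots,\xi_B$ and send $\frac1B\sum_{i=1}^Bg(y,\xi_i)$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. The inner loop is the online-to-non-convex conversion of \citet{cutkosky23}, with the random query on a segment of \citet{zhang20}. Its softly normalized momentum is a scale-free online learner in the sense of \citet{orabona18}. Learning outlier weights by regret minimization is due to \citet{hopkins20} and \citet{zhu22}. Filtering on correlations accumulated over rounds appears in \citet{kane24}, and the log-determinant regularizer in \citet{christiano14}. What we add is the epoch summary, the rule for undoing epochs, and an analysis of weights that are fixed before the messages arrive.

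The audit needs the Gram matrix of the summaries and one convex program of order $M$ per epoch, which we treat as solved exactly.

\section{Convergence}

Throughout this section Assumptions~\ref{as:var}--\ref{as:local} hold and the parameters are those in \eqref{eq:par}. The proofs are in Appendix~\ref{app:upper}. For epoch $j$, let $X^*$ be the summary \eqref{eq:summary} with each $g_t^{(k)}$ replaced by $\nabla F(y_t)$, and define
\[
e_j=\sum_k\tilde p_kX_k-X^*,\qquad \bar g_j=\frac1W\sum_{t=1}^W\nabla F(y_t).
\]
Almost surely each $y_t$ is a point of differentiability, and $\|y_t-x_j\|\le\eta W+h\le r$. Therefore $\|\nabla F(x_j)\|_r\le\|\bar g_j\|$.

The first lemma says that the adversary can neither block most epochs nor introduce much error into the accepted ones.

\begin{lemma}[Audit lemma]\label{lem:audit}
Condition on any committee with at least $(\frac12+20\theta)M$ clean groups. With probability at least $1-1/J$, at least $J/2$ epochs are accepted and
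\[
\sum_{j\ \mathrm{accepted}}\|e_j\|\le2J\sqrt\lambda .
\]
\end{lemma}

The second lemma replaces the descent lemma for smooth losses. The attack enters it only through $e_j$. Let $F_h(w)=\E F(w+\zeta)$, with $\zeta$ uniform in the ball of radius $h$.

\begin{lemma}[Descent lemma]\label{lem:descent}
For each epoch $j$ there is a random variable $\mu_j$ with $\E|\mu_j|\le\omega/\sqrt W$ such that, almost surely,
\[
\|\bar g_j\|\le\frac4r\big(F_h(x_j)-F_h(w_{W+1})\big)+2|\mu_j|+18\|e_j\|+\frac{16\omega}{\sqrt W}.
\]
\end{lemma}

Summing Lemma~\ref{lem:descent} over the accepted epochs and applying Lemma~\ref{lem:audit} leads to the main theorem.

\begin{theorem}[Convergence of ByzSGDam]\label{thm:main}
Let Assumptions~\ref{as:var}--\ref{as:local} hold, and let $\delta<1/2$, $B\ge1$ and $0<\epsilon\le F_0/r$. Under every attack, ByzSGDam returns $\hat w$ with $\E\|\nabla F(\hat w)\|_r\le\epsilon$. For a universal constant $C$, its number of rounds satisfies
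\[
T\le\frac{C}{(1-2\delta)^{11}}\left(\frac{F_0}{r\epsilon}+\frac{F_0\omega^2}{r\epsilon^3}+\frac{F_0\sigma^2}{mB\,r\epsilon^3}+\frac{\delta\sigma^2}{B\epsilon^2}\right).
\]
\end{theorem}

For $\epsilon\le\omega$ the bracket is at most $2\TM(B)$, which matches Theorem~\ref{thm:lower}. We now state the result for given $T$ and $B$.

\begin{proposition}\label{prop:rates}
Let Assumptions~\ref{as:var} and~\ref{as:gap} hold, and let $\delta\le\delta_{\max}<1/2$. For all $T,B\ge1$, the following bounds are attained within $T$ rounds, by ByzSGDam or in trivial cases by returning $w_0$. The constants depend only on $\delta_{\max}$.
\begin{enumerate}
\item[(a)] If $F$ is $G$-Lipschitz, then for any given $r>0$,
\[
\E\|\nabla F(\hat w)\|_r=O\bigg(\Big(\frac{F_0\sigma^2}{r\,\CM}\Big)^{1/3}+\Big(\frac{F_0G^2}{rT}\Big)^{1/3}+\sigma\sqrt{\frac{\delta}{TB}}\bigg).
\]
\item[(b)] If $F$ is $L$-smooth, then
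\[
\E\|\nabla F(\hat w)\|=O\bigg(\Big(\frac{LF_0\sigma^2}{\CM}\Big)^{1/4}+\Big(\frac{LF_0}{T}\Big)^{1/2}+\min\Big\{\sigma\sqrt{\frac{\delta}{TB}},\sqrt{LF_0}\Big\}\bigg).
\]
\end{enumerate}
\end{proposition}

Part (a) covers losses to which \eqref{eq:old} does not apply. In part (b), the minimum is at most the geometric mean $(\delta LF_0\sigma^2/(TB))^{1/4}$, so the bound is never of larger order than \eqref{eq:old}. Its leading term no longer contains the factor $1+\delta m$. This does not contradict \citet{shi25}, since our server uses the individual messages and their senders.

\section{Conclusion}

Byzantine-robust non-convex learning with i.i.d.\ workers does not need a smooth loss. ByzSGDam attains the optimal number of rounds at every batch size. The optimal batch size depends on the attack, in order, only when the number of Byzantine workers exceeds $F_0/(r\epsilon)$.

These are complexity results, and we report no experiments. The constants are very large, and we have not optimized the power of $1-2\delta$. The method needs bounds on the problem parameters and a fixed Byzantine set. Methods that take local steps between rounds are outside our model.

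\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

We use $\theta\le1/160$ and $M\le\theta^5J$ throughout.

\subsection{Proof of Lemma~\ref{lem:audit}}

Let $\HM\subseteq[M]$ be the set of clean groups and $p^*$ the uniform distribution on $\HM$. Let $s\in\{\pm1\}^M$ equal $+1$ exactly on $\HM$. Write $p^{j},Q_j$ for the state before epoch $j$. We omit the epoch index when it is clear. Define
\[
a_j=c_jq_j=\min\{1,q_j/\lambda\},\qquad A_j=\sum_{i\le j}a_i,\qquad
\beta_j=\sqrt{s^\top\Gamma_js},\qquad \Delta_j=M\|p^j-p^*\|^2 .
\]
A rejected epoch has $a_j=1$. Initially $\Delta_1=(M-|\HM|)/|\HM|\le1-40\theta$. Call epoch $j$ \emph{regular} if $\Delta_j\le1-20\theta$. Whether an epoch is regular is determined before it starts.

\paragraph{Step 1: the audit competes with the test that knows $\HM$.}
We claim that, deterministically and for all $j$,
\begin{equation}\label{eq:tester}
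\sum_{i\le j}c_i\beta_i^2\le(1+4\theta)A_j+M/\theta^2 .
\end{equation}
Let $\Phi(Q)$ be the maximum value in \eqref{eq:Y}. Hadamard's inequality gives $\Phi(0)=0$. At the maximizer $Y$, the matrix $D=\theta Q+Y^{-1}$ is diagonal, so $\Phi(Q)=\tr D-M+\log\det Y$.

By \eqref{eq:stat}, the number $x=\theta c\ip Y\Gamma$ satisfies $x\le\theta a/(1-\theta)<1$. Hence $P=Y^{-1}-\theta c\Gamma\succ0$. For every feasible $Y'$,
\[
\theta\ip{Y'}{Q+c\Gamma}+\log\det Y'=\tr D-\ip{Y'}P+\log\det Y'\le\tr D-M-\log\det P .
\]
It follows that
\[
\Phi(Q+c\Gamma)-\Phi(Q)\le-\log\det\big(I-\theta cY^{1/2}\Gamma Y^{1/2}\big)\le-\log(1-x)\le\frac x{1-x}\le\frac{\theta a}{1-2\theta}.
\]
Summing gives $\Phi(Q_{j+1})\le\theta A_j/(1-2\theta)$. On the other hand, the feasible matrix $(1-\theta)ss^\top+\theta I$ gives
\[
\Phi(Q_{j+1})\ge\theta(1-\theta)\sum_{i\le j}c_i\beta_i^2-M\log(1/\theta).
\]
Now \eqref{eq:tester} follows from $\log(1/\theta)\le(1-\theta)/\theta$ and $[(1-\theta)(1-2\theta)]^{-1}\le1+4\theta$.

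\paragraph{Step 2: the weights in a regular epoch.}
Write $p(S)=\sum_{k\in S}p_k$. Since $p(S)\ge1-\theta$, we have $\|\tilde p-p\|_1\le2\theta$. In a regular epoch $\|p-p^*\|_1\le\sqrt\Delta\le1-10\theta$. Also $\|p^*\|^2\le2/M$. Therefore
\begin{equation}\label{eq:regular}
\|\tilde p-p^*\|_1\le1-8\theta,\qquad \tilde p(\HM)\ge\frac12,\qquad
\|\tilde p\|\le\frac{\sqrt2+1}{(1-\theta)\sqrt M}\le\frac3{\sqrt M}.
\end{equation}

\paragraph{Step 3: honest noise.}
For $k\in\HM$ let $E_k=X_k-X^*$. Then $E_k=\sum_t\mathcal L_t\big(g_t^{(k)}-\nabla F(y_t)\big)$, where the linear map $\mathcal L_t$ depends only on $t$ and $d_t$. Its operator norm is at most $\sqrt3/W$, because $\|d_t\|\le1$.

Given the past and $y_t$, the vectors $g_t^{(k)}-\nabla F(y_t)$ for $k\in\HM$ are independent and centered, with second moment at most $\sigma^2/(bB)$. So the summands for distinct pairs $(t,k)$ are orthogonal in expectation, even though the adversary influences $d_t$ and $y_t$. Let $\E_j$ denote expectation given everything before epoch $j$. By the choice of $W$,
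\[
\E_j\ip{E_k}{E_l}=0\quad(k\ne l),\qquad \E_j\|E_k\|^2\le\frac{3\sigma^2}{WbB}\le\theta^4\lambda M .
\]
Define
\[
N_1=\sum_{k\in S\cap\HM}p_k^*(v_k-\bar v)E_k^\top,\qquad N_2=\sum_{k\in\HM}\tilde p_kE_k .
\]
Let $n_j=\|N_1\|+2\|N_2\|$ if epoch $j$ is regular, and $n_j=0$ otherwise. All coefficients in $N_1$ and $N_2$ are fixed before the epoch. In a regular epoch we thus have $\E_j\|N_1\|^2\le8\theta^4\lambda$ and $\E_j\|N_2\|^2\le9\theta^4\lambda$. Hence $(\E_jn_j^2)^{1/2}\le9\theta^2\sqrt\lambda$ in every epoch.

The martingale sum $\sum_{j\le J}(n_j-\E_jn_j)$ has variance at most $81\theta^4\lambda J$. By Chebyshev's inequality, with probability at least $1-1/J$,
\begin{equation}\label{eq:noise}
\sum_{j\le J}n_j\le18\theta^2J\sqrt\lambda .
\end{equation}
The rest of the proof is deterministic on this event.

\paragraph{Step 4: the scores point away from $p^*$.}
Consider a regular epoch. We have $\sum_k\tilde p_kR_k=0$, and $R_k=E_k-e$ for $k\in\HM$. Thus
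\[
\beta=\Big\|\sum_ks_k\tilde p_kR_k\Big\|=2\Big\|\sum_{k\in\HM}\tilde p_kR_k\Big\|=2\|N_2-\tilde p(\HM)e\| ,
\]
and \eqref{eq:regular} gives
\begin{equation}\label{eq:error}
\|e\|\le\beta+2\|N_2\| .
\end{equation}
Put
\[
v^*=\sum_{k\in S}p_k^*(v_k-\bar v)=\sum_{k\in S}\big(p_k^*-p^*(S)\tilde p_k\big)v_k .
\]
The coefficients in the last sum add up to zero, so
\[
\|v^*\|\le2\sum_{k\in S}\big(p^*(S)\tilde p_k-p_k^*\big)_+\le2\sum_k(\tilde p_k-p_k^*)_+=\|\tilde p-p^*\|_1\le1-8\theta .
\]
Together with \eqref{eq:error} this yields
\[
\ip{p^*}z=\ip Z{N_1-v^*e^\top}\le\sqrt q\,\big((1-8\theta)\beta+n\big).
\]
Moreover $\ip{\tilde p}z=\|Z\|^2=q$, so $\ip pz=p(S)q\ge(1-\theta)q$. We have $c\sqrt q\,\beta\le(a+c\beta^2)/2$ and $c\sqrt q\le\lambda^{-1/2}$. Consequently
\begin{equation}\label{eq:progress}
\ip{p-p^*}{cz}\ge(1-\theta)a-\frac{1-8\theta}2\,(a+c\beta^2)-\frac n{\sqrt\lambda}.
\end{equation}
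For $k\in S$ we have $|z_k|\le2\sqrt q\,\|R_k\|$ and $\tilde p_k\ge\theta/M$. Since $\tr\Gamma\le q/\theta$ and $a\le1$,
\begin{equation}\label{eq:size}
\|cz\|^2\le4c^2q\,(M/\theta)^2\tr\Gamma\le4M^2a/\theta^3 .
\end{equation}
This bound holds however large the Byzantine messages are.

\paragraph{Step 5: all epochs are regular.}
Suppose that epochs $1,\dots,j$ are regular. Sum \eqref{eq:progress} and use \eqref{eq:tester} and \eqref{eq:noise}:
\begin{align*}
\sum_{i\le j}\ip{p^i-p^*}{c_iz^i}
&\ge\big[(1-\theta)-(1-8\theta)(1+2\theta)\big]A_j-\frac M{2\theta^2}-18\theta^2J\\
&\ge5\theta A_j-19\theta^2J .
\end{align*}
Projection does not increase the distance to $p^*$. Use \eqref{eq:size}, $\gamma M=1/(4\theta J)$ and $M\le\theta^5J$ to get
\begin{align*}
\Delta_{j+1}&\le\Delta_1-2\gamma M\,(5\theta A_j-19\theta^2J)+4\gamma^2M^3A_j/\theta^3\\
&\le1-40\theta-\frac{5A_j}{2J}+\frac{19\theta}2+\frac{A_j}{4J}
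\ \le\ 1-20\theta-\frac{2A_j}J .
\end{align*}
By induction every epoch is regular. Since $\Delta_{J+1}\ge0$, we obtain $A_J\le J/2$, so at most $J/2$ epochs are rejected.

An accepted epoch has $c_j=1/\lambda$. Hence \eqref{eq:tester} gives
\[
\sum_{j\ \mathrm{accepted}}\beta_j^2\le\lambda\big((1+4\theta)J/2+\theta^3J\big)\le\lambda J .
\]
By \eqref{eq:error}, the Cauchy--Schwarz inequality and \eqref{eq:noise}, the sum of $\|e_j\|$ over the accepted epochs is at most $J\sqrt\lambda+18\theta^2J\sqrt\lambda\le2J\sqrt\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

We first show that, for any vectors $g_1,\dots,g_W$,
\begin{equation}\label{eq:regret}
\|u_W\|\le\sum_{t=1}^W\ip{g_t}{d_t}+8\sqrt{V_W}.
\end{equation}
Rounds with $g_t=0$ can be ignored. Let $\Psi_t=(\|u_t\|^2+V_t)^{1/2}$ and $\kappa=\Psi_{t-1}+\ip{g_t}{d_t}$. Since $u_{t-1}=\Psi_{t-1}d_t$,
\[
\Psi_t^2=\kappa^2-\ip{g_t}{d_t}^2+2\|g_t\|^2 .
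\]
If $\kappa\ge0$, then $\Psi_t-\kappa\le2\|g_t\|^2/\Psi_t$. If $\kappa<0$, then $|\kappa|\le|\ip{g_t}{d_t}|\le\Psi_t$ and $\Psi_t^2\le2\|g_t\|^2$, so $\Psi_t-\kappa\le2\Psi_t\le4\|g_t\|^2/\Psi_t$. In both cases
\[
\Psi_t\le\Psi_{t-1}+\ip{g_t}{d_t}+4\|g_t\|^2/\sqrt{V_t}.
\]
Summing and using $\sum_t\|g_t\|^2/\sqrt{V_t}\le2\sqrt{V_W}$ proves \eqref{eq:regret}.

Write $e_j=(e',e'',e''')$ according to the three blocks of \eqref{eq:summary}. The points $y_t$ are within $2r$ of each other, so $\|\nabla F(y_t)\|\le\|\bar g_j\|+\omega$. It follows that
\[
\sqrt{V_W}/W\le\|e'''\|+(\|\bar g_j\|+\omega)/\sqrt W .
\]
Also $u_W/W=\bar g_j+e'$. Divide \eqref{eq:regret} by $W$ and use $\|e'\|+|e''|+8\|e'''\|\le9\|e_j\|$:
\begin{equation}\label{eq:epoch}
\|\bar g_j\|\le\frac1W\sum_t\ip{\nabla F(y_t)}{d_t}+9\|e_j\|+\frac{8(\|\bar g_j\|+\omega)}{\sqrt W}.
\end{equation}

The function $F$ is absolutely continuous on segments. By Fubini's theorem, the expectation of $\ip{\nabla F(y_t)}{d_t}$ over $(\alpha_t,\zeta_t)$ is $(F_h(w_t)-F_h(w_{t+1}))/\eta$. Therefore
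\[
\frac1W\sum_t\ip{\nabla F(y_t)}{d_t}=\frac2r\big(F_h(x_j)-F_h(w_{W+1})\big)+\mu_j,
\]
where $\mu_j$ is an average of $W$ martingale differences. Each is bounded by $\omega$ by Assumption~\ref{as:local}, so $\E|\mu_j|\le\omega/\sqrt W$. Substitute into \eqref{eq:epoch} and use $8/\sqrt W\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The committee.}
At most $\delta m$ groups are not clean. If $b=1$, their fraction is at most $\delta$. If $b>1$, then $m'\ge4\delta m$ and their fraction is at most $1/4$. In both cases it is at most $\frac12-40\theta$.

If $M=m'$, the committee meets the hypothesis of Lemma~\ref{lem:audit}. Otherwise $M=M_0$, and the fraction of clean groups in the committee has variance at most $1/(4M_0)$. The hypothesis then fails with probability at most $1/(1600\theta^2M_0)$. Let $\mathcal E$ be the event that both conclusions of Lemma~\ref{lem:audit} hold. We obtain
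\begin{equation}\label{eq:fail}
\Lambda\Pr(\mathcal E^c)\le\epsilon/1600+\theta^7\epsilon\le\epsilon/1000 .
\end{equation}

\paragraph{The selected epoch.}
On the ball of radius $h$ about $w_0$, the function $F$ is the sum of a linear function and an $\omega$-Lipschitz function. Hence $F_h(w_0)\le F(w_0)+\omega h\le\inf F+2F_0$. Also $F_h\ge\inf F$. Rejected epochs do not move $x_j$, so the decreases of $F_h$ over the accepted epochs sum to at most $2F_0$.

Put $N=\|\bar g_{\hat\jmath}\|$. Lemmas~\ref{lem:audit} and~\ref{lem:descent} give
\begin{equation}\label{eq:good}
\E[N\mathbf 1_{\mathcal E}]\le\frac2J\Big(\frac{8F_0}r+\frac{18J\omega}{\sqrt W}+36J\sqrt\lambda\Big)\le(16\theta^7+0.12+0.12)\,\epsilon\le\frac\epsilon4 .
\end{equation}

\paragraph{The final check.}
Let $\nu=|\hat N-N|$. At least $m'/2$ groups report a norm at distance at least $\nu$ from $N$, and at least $40\theta m'$ of these are clean. The new average of a clean group has mean $\bar g_{\hat\jmath}$ and variance at most $\sigma^2/(WbB)\le\theta^4\lambda M_0$. Thus $\E\nu^2\le\theta^3\lambda M_0/40$, which implies $4\E\nu^2/\Lambda\le\epsilon/100$.

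We claim that
\begin{equation}\label{eq:check}
\|\nabla F(\hat w)\|_r\le2\min\{N,\Lambda\}+4\nu^2/\Lambda .
\end{equation}
If $\hat N\le\Lambda$, the left side is at most $N$. This suffices when $N\le2\Lambda$. When $N>2\Lambda$, we have $\nu\ge N/2>\Lambda$, so $N\le2\nu^2/\Lambda$. If $\hat N>\Lambda$, the left side is at most $F_0/r\le\Lambda$ by \eqref{eq:trivial}. This suffices when $N\ge\Lambda/2$. When $N<\Lambda/2$, we have $\nu>\Lambda/2$, so $\Lambda\le4\nu^2/\Lambda$. This proves \eqref{eq:check}.

Combining \eqref{eq:fail}--\eqref{eq:check} gives $\E\|\nabla F(\hat w)\|_r\le2(\epsilon/4+\epsilon/1000)+\epsilon/100<\epsilon$.

\paragraph{The number of rounds.}
We have $m'b\ge m/2$ and $b\ge1/(8\delta)$, so $1/(Mb)\le2/m+8\delta/M_0$. Therefore
\[
T=(J+1)W=O\bigg(\frac{M_0}{\theta^5}\Big[1+\frac{\omega^2}{\epsilon^2}+\frac{\sigma^2}{\theta^4B\epsilon^2}\Big(\frac1m+\frac\delta{M_0}\Big)\Big]\bigg).
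\]
Finally, $M_0\le2F_0/(\theta^2r\epsilon)$ and $1/\theta\le161/(1-2\delta)$. \qed

\subsection{Proofs of Propositions~\ref{prop:batch} and~\ref{prop:rates}}

Theorems~\ref{thm:lower} and~\ref{thm:main} give
\[
T(B)\asymp\TM(B)=\frac{F_0\omega^2}{r\epsilon^3}\Big(1+\frac{B^*-1}B\Big).
\]
Since $B\ge1$, the last factor is within a factor $2$ of $1+B^*/B$. Multiplying by $Bm(1-\delta)$ gives the budget. This proves Proposition~\ref{prop:batch}.

For Proposition~\ref{prop:rates}(a), take $\omega=2G$ and let $\epsilon$ be a large enough multiple of the stated bound. If $\epsilon>\min\{G,F_0/r\}$, return $w_0$ and use \eqref{eq:trivial} or the Lipschitz bound. Otherwise Theorem~\ref{thm:main} needs at most $T$ rounds.

For (b), if the minimum equals $\sqrt{LF_0}$, return $w_0$, which satisfies $\|\nabla F(w_0)\|\le\sqrt{2LF_0}$. Otherwise let $\epsilon$ be a large enough multiple of the stated bound, and take $r=\epsilon/L$ and $\omega=2\epsilon$. By \eqref{eq:trivial} or Theorem~\ref{thm:main}, we reach $\E\|\nabla F(\hat w)\|_r\le\epsilon$ within $T$ rounds. Then $\E\|\nabla F(\hat w)\|\le2\epsilon$. \qed

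\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to bound $T$ below by a constant multiple of each term of \eqref{eq:T}. We take $w_0=0$. The letter $C$ denotes universal constants, and auxiliary notation is local to this appendix.

\subsection{The Byzantine term}

We apply a two-instance argument, of the kind used by \citet{karimireddy21}, to a worker's entire sequence of samples. If $\sigma\le3\epsilon$, the third term of \eqref{eq:T} is dominated by the first. So let $p=9\epsilon^2/\sigma^2<1$.

Define $F_\pm$ on $\R$ by letting $F_\pm'(w)/(3\epsilon)$ be the projection of $(w\mp3r)/r$ onto $[-1,1]$. Let $g_\pm(w,\xi)=(\xi/p)F_\pm'(w)$ with $\xi\sim\mathrm{Bernoulli}(p)$. The losses are $3\epsilon$-Lipschitz with gap at most $9\epsilon r$, and the variance is at most $\sigma^2$. So the assumptions hold for small $c_0$. Moreover $\|\nabla F_+(w)\|_r=3\epsilon$ for $w\le0$, and $\|\nabla F_-(w)\|_r=3\epsilon$ for $w\ge0$.

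Suppose that $TBp\le\delta/8$, and put $q=1-(1-p)^{TB}\le\delta/8$. Give each worker independently the type $+$, $-$ or $0$, with probabilities $\frac q{1+q}$, $\frac q{1+q}$ and $\frac{1-q}{1+q}$. Every worker follows the protocol. A worker of type $0$ sees only zero gradients. A worker of type $\pm$ uses $g_\pm$, with its $TB$ bits conditioned on not all being zero.

By symmetry we may assume that $\hat w\le0$ with probability at least $1/2$. By Markov's inequality, more than $\delta m$ workers have type $-$ with probability at most $1/8$. Hence there is a set of at most $\delta m$ workers such that, given that exactly these have type $-$, we have $\hat w\le0$ with probability at least $3/8$.

Under this conditioning, the other workers are independent and have type $+$ with probability $q$. They are therefore distributed exactly as honest workers for $F_+$. This is a valid attack on $F_+$ with $\E\|\nabla F_+(\hat w)\|_r\ge9\epsilon/8$, a contradiction. We conclude that $TB>\delta\sigma^2/(72\epsilon^2)$.

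\subsection{The two attack-free terms}

We use a chain function of the type introduced by \citet{carmon20} and the Bernoulli oracle of \citet{arjevani23}. A non-smooth perturbation splits each link of the chain into $n+1$ links.

Two facts about a Lipschitz function $H$ are needed \citep[Theorems~2.5.1 and~2.3.10]{clarke83}. First, its subdifferential $\partial H(a)$ is the convex hull of the limits of gradients at points tending to $a$ outside any given null set. It contains $\nabla H(a)$ when the latter exists. Thus the bounds below, which hold almost everywhere on open sets, extend to all subgradients there. Second, $\partial(H\circ P)(a)\subseteq P^\top\partial H(Pa)$ for linear $P$.

\paragraph{The chain.}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\phi=2+\arctan$. For $z\in\R^K$, with the convention $z_0=3$, put
\[
f(z)=\sum_{k=1}^K\big[\psi(-z_{k-1})\phi(-z_k)-\psi(z_{k-1})\phi(z_k)\big].
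\]
Then $|f|\le CK$ and $\|\nabla f\|_\infty\le C$. The Hessian is tridiagonal with bounded entries, so $\nabla f$ is $C$-Lipschitz. Every term of $\partial_kf$ is nonpositive. Hence $\partial_kf\le-\phi'(4)=-1/17$ whenever $|z_{k-1}|\ge2$ and $|z_k|\le4$.

Let $a\in\R^D$, with $D=K(n+1)$, consist of the blocks $(x_{k,1},\dots,x_{k,n},z_k)$ for $k=1,\dots,K$, in this order. For a small universal $\rho\in(0,1/8]$, define
\begin{gather*}
P_{k,n+1}=z_k,\qquad P_{k,i}=\operatorname{median}\{P_{k,i+1}-\rho/n,\ \sqrt n\,x_{k,i},\ P_{k,i+1}+\rho/n\},\qquad P_k=P_{k,1},\\
\chi_k=\psi(4|z_{k-1}|)\big(1-\psi(8\max\nolimits_{l\ge k}|z_l|)\big),\qquad
\hat z_k=z_k+\chi_k(P_k-z_k),\qquad H(a)=f(\hat z).
\end{gather*}
We have $|P_k-z_k|\le\rho$. Almost everywhere, $\nabla P_k$ equals either $\nabla z_k$, or $\sqrt n\,\nabla x_{k,i}$ for some $i$ with $|\sqrt n\,x_{k,i}-z_k|\le\rho$.

Each $\chi_k$ is $C$-Lipschitz. At most one is nonzero at any point, since $\chi_k>0$ forces $|z_{k-1}|>1/4>\max_{l\ge k}|z_l|$. Thus $\|\hat z-z\|\le\rho$. Almost everywhere,
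\begin{equation}\label{eq:gradH}
\nabla H=\sum_k\partial_kf(\hat z)\big[\nabla z_k+\chi_k(\nabla P_k-\nabla z_k)+(P_k-z_k)\nabla\chi_k\big],
\end{equation}
and the last two terms in the bracket vanish for all but at most one $k$. We record three properties.

\emph{(H1) $H$ is Lipschitz with constant $L_H=C(\sqrt K+\sqrt n)$, and $\|\nabla H\|_\infty\le C\sqrt n$. Gradients at points less than $2$ apart differ by at most $C\sqrt n$.} This follows directly from \eqref{eq:gradH}.

\emph{(H2) If $|z_K|<3$, there is a vector $v$ with $\|v\|\le\sqrt2$ and $|\ip av|\le8\sqrt n$ such that $\ip{\nabla H}v\le-1/18$ at distance less than $1/2$ from $a$.} Let $k$ be the first index with $|z_k|<3$, and take
\[
v=\nabla z_k+n^{-1/2}\sum_{i:\,|x_{k,i}|\le5}\nabla x_{k,i}.
\]
On this ball $\partial_kf(\hat z)\le-1/17$. Any index $i$ for which $\nabla P_k=\sqrt n\,\nabla x_{k,i}$ in the ball occurs in the sum. So $\ip{\nabla P_l-\nabla z_l}v=0$ for all $l$, and \eqref{eq:gradH} gives $\ip{\nabla H}v\le-1/17+C\rho\le-1/18$.

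\emph{(H3) Let $\tau=\rho/(2n^{3/2})$, $H_i(a)=H(a_1,\dots,a_i,0,\dots,0)$ and $H_{D+1}=H$. Then $H=H_{i+1}$ on the open set where $|a_l|<\tau$ for all $l>i$.} Suppose $i<D$, and let coordinate $i+1$ lie in block $k$. For $l\ge k$ we have $|z_l|<1/8$ and $|\hat z_l|<1$. So the terms of $f(\hat z)$ after the $k$-th vanish, and $\hat z_1,\dots,\hat z_{k-1}$ depend only on the first $k-1$ blocks. The $k$-th term vanishes unless $|\hat z_{k-1}|>1$, in which case $\chi_k=1$ and $\hat z_k=P_k$. If coordinate $i+1$ is $z_k$, we are done. If it is $x_{k,l}$, downward induction gives $P_{k,l'}=\sqrt n\,x_{k,l'}$ for $l\le l'\le n$. Then $P_k$ depends only on $x_{k,1},\dots,x_{k,l}$.

\paragraph{Embedding.}
For an injection $\pi:[D]\to[d]$, write $w_\pi=(w_{\pi(1)},\dots,w_{\pi(D)})$. Put
\[
\Phi_i(w)=\big(1-\psi(\|w\|/R)\big)H_i(w_\pi)+2(L_H+2)\big(\sqrt{R^2+\|w\|^2}-R\big),\qquad\Phi=\Phi_D .
\]
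Take $R$ large in terms of $K$ and $n$ only. Then $\Phi$ is $CL_H$-Lipschitz, $\Phi(0)-\inf\Phi\le CK$, and gradients of $\Phi$ at distance at most $1$ differ by at most $C\sqrt n$. Moreover,
\begin{equation}\label{eq:large}
\|\nabla\Phi(w)\|_{1/4}\ge1/30\qquad\text{if }|w_{\pi(D)}|<3\text{ or }\|w\|\ge R-1 .
\end{equation}
Indeed, if $\|w\|<R-1$, use (H2). The cutoff equals $1$ near $w$, and the second summand contributes $O(L_H\sqrt n/R)$ in direction $v$. If $\|w\|\ge R-1$, use the direction $w/\|w\|$. Near $w$, the second summand has slope at least $L_H+2$ in this direction, while the first is $(L_H+1)$-Lipschitz.

\paragraph{The oracle.}
Let $G_i(w)$ be $\nabla\Phi_i(w)$ if it exists, and the shortest subgradient otherwise. Let $i(w)$ be the largest index with $|w_{\pi(i)}|\ge\tau$, or $0$ if there is none. With $\xi\sim\mathrm{Bernoulli}(p)$, define
\[
g(w,\xi)=G_i(w)+\frac\xi p\big(G_{i+1}(w)-G_i(w)\big),\qquad i=i(w).
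\]
By (H3) this oracle is unbiased. A subgradient of $H_i$ is a truncated subgradient of $H$ at a truncated point, and the points for $i$ and $i+1$ are within $\tau$ of each other. So (H1) gives $\|G_{i+1}-G_i\|\le C\sqrt n$ for large $R$. The variance is at most $Cn(1-p)/p$.

Let $F(w)=480\,\epsilon r\,\Phi(w/(4r))$, and scale the oracle accordingly. For a large universal $C'$, choose
\[
K=\Big\lfloor\frac{F_0}{C'r\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac{\omega^2}{(C'\epsilon)^2}\Big\rfloor,\qquad p=\min\Big\{1,\frac{\omega^2}{\sigma^2}\Big\}.
\]
For small $c_0$ we have $K,n\ge1$, and Assumptions~\ref{as:var}--\ref{as:local} hold. The Lipschitz constant of $F$ is $O(\omega+\sqrt{F_0\epsilon/r})$, which gives the last claim of the theorem. The bound \eqref{eq:large} becomes $\|\nabla F\|_r\ge4\epsilon$.

\paragraph{Each round reveals at most one coordinate.}
We work in the coordinates of $\Phi$, and all workers are honest. Draw $\pi$ uniformly, draw all $mBT$ bits $\xi$ in advance, and condition on the random choices of the method. Let $\ell_t$ be the number of rounds among the first $t$ in which some bit equals $1$, capped at $D$. Treat the output as a query in round $T+1$.

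Consider a modified run in which the maximum defining $i(w)$ in round $t$ is restricted to indices at most $\ell_{t-1}$. By induction, its queries in round $t$ depend on $\pi$ only through $\pi(1),\dots,\pi(\ell_{t-1})$. Given these values and the bits, each later value of $\pi$ is uniform on at least $d-D$ positions.

If $\|w\|>2R$, the answer does not depend on $i(w)$. If $\|w\|\le2R$, at most $4R^2/\tau^2$ coordinates of $w$ have magnitude at least $\tau$. So the probability that some query of norm at most $2R$ has such a coordinate at a later value of $\pi$ is at most
\[
\frac{4(mBT+1)DR^2}{\tau^2(d-D)},
\]
which is at most $1/4$ for large $d$. Outside this event the modified run and the true run coincide.

Suppose that $T\min\{1,mBp\}\le D/4$. By Markov's inequality, $\Pr(\ell_T=D)\le1/4$. With probability at least $1/2$, the output then has $|w_{\pi(D)}|<\tau$ or norm above $2R$. By \eqref{eq:large}, some $\pi$ gives $\E\|\nabla F(\hat w)\|_r\ge2\epsilon$, a contradiction. Hence
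\[
T>\frac{Kn}4\max\Big\{1,\frac{\sigma^2}{mB\omega^2}\Big\}
=\Omega\Big(\frac{F_0\omega^2}{r\epsilon^3}+\frac{F_0\sigma^2}{mB\,r\epsilon^3}\Big).
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
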